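# A short proof of the copositive representation of mixed-binary QPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer (Math. Program. 120:479–495, 2009) represented mixed-binary quadratic optimization problems (QPs) as linear problems over the completely positive cone, under the key condition that the linear constraints bound every binary variable by one. Bomze and Jarre (Optim. Lett. 4:465–472, 2010) showed that the conic feasible set is then the closed convex hull of the lifted feasible points. We give a short proof of their theorem under the same condition, including its assertions on optimal values and optimal solutions. One perturbation of a completely positive factorization, made at the outset, replaces the usual analysis of the recession cone and the separation argument. We also obtain a short proof of a Minkowski-sum formula for the closure. An example shows that, without the key condition, the conic problem can be feasible although the QP is not.

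**Keyword** Copositive programming

## 1 Introduction and preliminaries

A theorem of Burer [3] turns a nonconvex QP with binary and continuous variables into a linear problem over a convex cone, provided that the linear constraints already keep the binary variables in $[0,1]$. Bomze and Jarre [2] expressed this result as an identity between two closed convex sets. The purpose of this note is to prove their theorem directly from the definition of complete positivity.

Fix a symmetric $Q\in\mathbb R^{n\times n}$, vectors $\mathbf c\in\mathbb R^n$ and $\mathbf b\in\mathbb R^m$, a matrix $A$ with rows $\mathbf a_1^\top,\dots,\mathbf a_m^\top$, and a set $B\subseteq\{1,\dots,n\}$. With $M:=\{\mathbf x\in\mathbb R^n_+: A\mathbf x=\mathbf b\}$, the QP is

$$
\text{(P)}\qquad \inf\left\{f(\mathbf x):=\mathbf x^\top Q\mathbf x+2\mathbf c^\top\mathbf x\ :\ \mathbf x\in M,\ x_j\in\{0,1\}\ (j\in B)\right\},
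$$

and Burer's *key condition* reads

$$
x_j\le 1\quad\text{for all }\mathbf x\in M\text{ and all }j\in B. \tag{1}
$$

Let $\mathcal C^*$ be the set of completely positive matrices of order $n+1$, that is, of finite sums of matrices $\mathbf u\mathbf u^\top$ with $\mathbf u\in\mathbb R^{n+1}_+$. It is a closed convex cone [1], and this is the only result that our proof of the theorem quotes. Consider the linear function

$$
\ell(Y):=Q\bullet X+2\mathbf c^\top\mathbf x\qquad\text{of the symmetric matrix}\quad Y=\begin{bmatrix}\tau&\mathbf x^\top\\ \mathbf x&X\end{bmatrix},
$$

where $Q\bullet X=\operatorname{trace}(QX)$. The conic problem is

$$
\text{(C)}\qquad \inf\left\{\ell(Y): Y\in\mathcal C^*,\ \tau=1,\ \mathbf a_i^\top\mathbf x=b_i,\ \mathbf a_i^\top X\mathbf a_i=b_i^2\ (1\le i\le m),\ x_j=X_{jj}\ (j\in B)\right\}.
$$

Optimal values are taken in $[-\infty,+\infty]$. We write $(t;\mathbf z)$ for the column vector with first entry $t$ followed by $\mathbf z$, and put $\hat{\mathbf y}:=(1;\mathbf y)$. As in [2], $\operatorname{feas}(\mathrm P)$ is the feasible set of (P), $\operatorname{feas}^+(\mathrm C)$ is the set of matrices feasible for (C), and

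$$
\operatorname{feas}^+(\mathrm P):=\operatorname{conv}\{\hat{\mathbf y}\hat{\mathbf y}^\top:\mathbf y\in\operatorname{feas}(\mathrm P)\}.
$$

The theorem in question [2, Theorem 2.1] says that, under (1), $\operatorname{feas}^+(\mathrm C)$ is the closure of $\operatorname{feas}^+(\mathrm P)$ and the two problems are equivalent.

The earlier proofs known to us pass through the recession cone $L_\infty:=\{\mathbf d\in\mathbb R^n_+:A\mathbf d=\mathbf 0\}$. For a cone $L\subseteq\mathbb R^n$, let $L^+$ be the set of finite sums of matrices $(0;\mathbf d)(0;\mathbf d)^\top$ with $\mathbf d\in L$. Assuming (1) and feasibility of (P), Burer [3] shows that directions in $L_\infty$ vanish on $B$ and then establishes

$$
\operatorname{feas}^+(\mathrm C)=\operatorname{feas}^+(\mathrm P)+L_\infty^+. \tag{2}
$$

To treat the objective, he proves that $\mathbf d^\top Q\mathbf d\ge0$ on $L_\infty$ if (P) is bounded below. Bomze and Jarre deduce their identity from his result by separation. The shortest route we know, taken in greater generality in [4] and [6], avoids separation: it first proves that $\operatorname{feas}^+(\mathrm C)$ lies in the right-hand side of (2), and then that this sum lies in the closure of $\operatorname{feas}^+(\mathrm P)$. Kim, Kojima and Toh [5] obtain a decomposition like (2) from the facial structure of $\mathcal C^*$, and again need a condition on the objective along the recession part.

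Our ingredients come from these papers. Factorizing $Y$ and examining the factors through vanishing sums of nonnegative terms is Burer's idea, and we treat the linear constraints as a sum of squares, as in [5]. Approximating a direction by distant points of small weight is the device of [2, Proposition 2.1]; compare also the homogenization in [7].

What we change is the order. We perturb the factors *before* using the key condition or the objective, so that every factor represents a point of $M$. Both can then be applied directly to points. The preliminary lemma on $L_\infty$, the decomposition (2), the copositivity of $Q$ on $L_\infty$ and separation are no longer needed. Infeasible and unbounded problems need no separate treatment.

Bomze and Jarre also proved that the right-hand side of (2) is the closure of $\operatorname{feas}^+(\mathrm P)$ whenever (P) is feasible and their *weak key condition* holds:

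$$
x_j\text{ is bounded on }M\text{ for every }j\in B. \tag{3}
$$

We recover this in Proposition 2.2, which the proof of the theorem does not use.

## 2 The results

We begin with the perturbation. Let $Y\in\mathcal C^*$ have upper left entry $1$, and choose any factorization

$$
Y=\begin{bmatrix}1&\mathbf x^\top\\ \mathbf x&X\end{bmatrix}=\sum_{k=1}^N\mathbf u_k\mathbf u_k^\top,\qquad \mathbf u_k=(t_k;\mathbf z_k)\in\mathbb R^{n+1}_+.
$$

Since $\sum_k t_k^2=1$, we may number the factors so that $t_1>0$. For $\varepsilon>0$, define $s_k>0$ and $\mathbf y_k\in\mathbb R^n_+$ by

$$
s_k\hat{\mathbf y}_k=\begin{cases}\mathbf u_k&\text{if }t_k>0,\\ \mathbf u_k+\varepsilon\mathbf u_1&\text{if }t_k=0.\end{cases} \tag{4}
$$

If $t_k>0$, then $s_k=t_k$ and $\mathbf y_k=\mathbf z_k/t_k$ do not depend on $\varepsilon$. As $\varepsilon\downarrow0$ we have $s_k\hat{\mathbf y}_k\to\mathbf u_k$ for every $k$, and so

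$$
Y_\varepsilon:=\sum_k s_k^2\,\hat{\mathbf y}_k\hat{\mathbf y}_k^\top\to Y,\qquad \sigma_\varepsilon:=\sum_k s_k^2\to1. \tag{5}
$$

**Proposition 2.1** *If (1) holds and $Y\in\operatorname{feas}^+(\mathrm C)$, then $\mathbf y_k\in\operatorname{feas}(\mathrm P)$ for all $k$ and all $\varepsilon>0$.*

*Proof* For each $i$,

$$
\sum_k(\mathbf a_i^\top\mathbf z_k-b_it_k)^2=\mathbf a_i^\top X\mathbf a_i-2b_i\,\mathbf a_i^\top\mathbf x+b_i^2=0.
$$

So every $\mathbf u_k$, and hence every vector in (4), solves the homogeneous system $A\mathbf z=t\mathbf b$. Thus $\mathbf y_k\in M$. For $j\in B$, condition (1) now gives

$$
z_{kj}(t_k-z_{kj})=\lim_{\varepsilon\downarrow0}s_k^2\,y_{kj}(1-y_{kj})\ge0.
$$

The left-hand sides sum over $k$ to $x_j-X_{jj}=0$, so $z_{kj}\in\{0,t_k\}$ for all $k$. By (4), this means $y_{kj}\in\{0,1\}$ if $t_k>0$, and $y_{kj}=y_{1j}\in\{0,1\}$ if $t_k=0$. $\square$

The same perturbation describes the closure of $\operatorname{feas}^+(\mathrm P)$ when (1) fails. The compactness step below is the familiar one that shows $\mathcal C^*$ to be closed. Put $L_B:=\{\mathbf d\in L_\infty:d_j=0\ (j\in B)\}$.

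**Proposition 2.2** *Without any key condition,*

$$
\overline{\operatorname{feas}^+(\mathrm P)}=\operatorname{feas}^+(\mathrm P)+L_B^+. \tag{6}
$$

*If (P) is feasible and (3) holds, then $L_B=L_\infty$.*

*Proof* A matrix $Y$ in the right-hand side of (6) has a factorization whose factors are positive multiples of vectors $\hat{\mathbf y}$ with $\mathbf y\in\operatorname{feas}(\mathrm P)$, or vectors $(0;\mathbf d)$ with $\mathbf d\in L_B$. All points $\mathbf y_k$ in (4) are then feasible for (P). Hence $Y_\varepsilon/\sigma_\varepsilon\in\operatorname{feas}^+(\mathrm P)$, and these matrices tend to $Y$ by (5).

Conversely, let $Y^\nu\in\operatorname{feas}^+(\mathrm P)$ tend to $Y$. By Carathéodory's theorem, $Y^\nu$ is a convex combination of $N=(n+1)^2+1$ matrices $\hat{\mathbf y}\hat{\mathbf y}^\top$ with $\mathbf y\in\operatorname{feas}(\mathrm P)$. So $Y^\nu=\sum_{k=1}^N\mathbf u_k^\nu(\mathbf u_k^\nu)^\top$, with all $\mathbf u_k^\nu$ in the closed set

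$$
K:=\{(t;\mathbf z)\in\mathbb R^{n+1}_+:A\mathbf z=t\mathbf b,\ z_j(t-z_j)=0\ (j\in B)\}.
$$

Since $\sum_k\|\mathbf u_k^\nu\|^2=\operatorname{trace}Y^\nu$ is bounded, passing to a subsequence gives $Y=\sum_k\mathbf u_k\mathbf u_k^\top$ with $\mathbf u_k=(t_k;\mathbf z_k)\in K$ and $\sum_kt_k^2=1$. Here $\mathbf z_k/t_k\in\operatorname{feas}(\mathrm P)$ if $t_k>0$, and $\mathbf z_k\in L_B$ if $t_k=0$. This proves (6).

Finally, if $\mathbf y\in\operatorname{feas}(\mathrm P)$ and $\mathbf d\in L_\infty$, then $\mathbf y+\alpha\mathbf d\in M$ for all $\alpha\ge0$. So (3) forces $d_j=0$ for $j\in B$. $\square$

We now derive the theorem of Bomze and Jarre from Proposition 2.1. Neither feasibility nor boundedness is assumed.

**Theorem 2.1** *If the key condition (1) holds, then*

$$
\overline{\operatorname{feas}^+(\mathrm P)}=\operatorname{feas}^+(\mathrm C). \tag{7}
$$

*Moreover, (P) and (C) have the same optimal value, and the vector $\mathbf x$ of any optimal solution $Y$ of (C) is a convex combination of optimal solutions of (P).*

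*Proof* The set $\operatorname{feas}^+(\mathrm C)$ is closed and convex, and it contains $\hat{\mathbf y}\hat{\mathbf y}^\top$ for every $\mathbf y\in\operatorname{feas}(\mathrm P)$. This gives "$\subseteq$". If $Y\in\operatorname{feas}^+(\mathrm C)$, then $Y_\varepsilon/\sigma_\varepsilon\in\operatorname{feas}^+(\mathrm P)$ by Proposition 2.1, and $Y_\varepsilon/\sigma_\varepsilon\to Y$ by (5). This gives "$\supseteq$".

We have $\ell(\hat{\mathbf y}\hat{\mathbf y}^\top)=f(\mathbf y)$, and the infimum of a linear function over a set equals its infimum over the closed convex hull. So (P) and (C) have a common optimal value $\gamma$.

Now let $Y$ be optimal for (C), so that $\ell(Y)=\gamma$ is finite. All the points in (4) are feasible for (P). Therefore, whenever $t_k>0$,

$$
0\le t_k^2\big(f(\mathbf y_k)-\gamma\big)\le\sum_r s_r^2\big(f(\mathbf y_r)-\gamma\big)=\ell(Y_\varepsilon)-\gamma\sigma_\varepsilon\to0\qquad(\varepsilon\downarrow0).
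$$

Such a $\mathbf y_k$ does not depend on $\varepsilon$, so it is optimal for (P). Thus $\mathbf x=\sum_kt_k\mathbf z_k=\sum_{k:\,t_k>0}t_k^2\,\mathbf y_k$ is the required convex combination. $\square$

In particular, under (1), feasibility of (C) implies feasibility of (P). It is asserted in [2, Sect. 1] that this implication needs no condition at all. We have not used that assertion, and in fact it fails even under (3). Take $n=3$, $B=\{1,2\}$ and the constraints

$$
x_1-x_2=\tfrac12,\qquad x_2+x_3=1.
$$

Then $M$ is the segment joining $\mathbf p=(\tfrac12,0,1)^\top$ and $\mathbf q=(\tfrac32,1,0)^\top$, so (3) holds. Problem (P) is infeasible, because two binary numbers cannot differ by $\tfrac12$. Yet the completely positive matrix $\tfrac34\hat{\mathbf p}\hat{\mathbf p}^\top+\tfrac14\hat{\mathbf q}\hat{\mathbf q}^\top$ is feasible for (C). It satisfies the constraints involving $A$ because $\mathbf p,\mathbf q\in M$, and it has $x_1=X_{11}=\tfrac34$ and $x_2=X_{22}=\tfrac14$.

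## References

1. Berman, A., Shaked-Monderer, N.: Completely Positive Matrices. World Scientific, Singapore (2003)
2. Bomze, I.M., Jarre, F.: A note on Burer's copositive representation of mixed-binary QPs. Optim. Lett. **4**, 465–472 (2010)
3. Burer, S.: On the copositive representation of binary and continuous nonconvex quadratic programs. Math. Program. Ser. A **120**, 479–495 (2009)
4. Burer, S.: Copositive programming. In: Anjos, M.F., Lasserre, J.B. (eds.) Handbook on Semidefinite, Conic and Polynomial Optimization, pp. 201–218. Springer, New York (2012)
5. Kim, S., Kojima, M., Toh, K.-C.: A geometrical analysis on convex conic reformulations of quadratic and polynomial optimization problems. SIAM J. Optim. **30**, 1251–1273 (2020). Preprint version: arXiv:1901.02179
6. Prasad, M.N., Hanasusanto, G.A.: Improved conic reformulations for K-means clustering. SIAM J. Optim. **28**, 3105–3126 (2018). Preprint version: arXiv:1706.07105
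7. Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. **28**, 246–267 (2003)
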